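# FINITE ELEMENT RATES FOR A NONSMOOTH ELLIPTIC CONTROL PROBLEM WITH GENERIC $L^2$ TARGETS: THE CRITICAL CORNER ANGLE $\pi/3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking-type optimal control of $-\Delta y+\lambda\max(0,y)=u$ on a convex planar polygon, with a constant positive upper bound on the control. With piecewise linear states and piecewise constant controls, the optimal value is known to converge with order $h^2$ for every target. We determine when the global minimizers themselves converge with a rate on quasi-uniform meshes, for targets that are generic in $L^2$ in the sense of Baire. If all angles of the polygon exceed $\pi/3$, then for an open dense set of targets the solution is unique, its nodal set is regular and quadratic growth holds. The $L^2$ errors are then $O(h)$ for the control and $O(h^{2-\epsilon})$ for the state. If some angle is at most $\pi/3$, then targets with several solutions are dense. In that case, for any prescribed rate, a residual set of targets has a unique solution which violates quadratic growth and is not approximated at that rate.

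## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon and let $\alpha,\lambda,q$ be positive constants. For a target $z\in L^2(\Omega)$ we are concerned with the problem

$$\min_{u\in K}J_z(u)=\frac12\int_\Omega(y-z)^2dx+\frac\alpha2\int_\Omega u^2dx,\qquad K=\{u\in L^2(\Omega):u\le q\},\tag{1}$$

where the state $y$ is given by

$$-\Delta y+\lambda\max(0,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{2}$$

Throughout, a *solution* means a global minimizer.

The problem is nonconvex and nonsmooth. For this reason Yan, Chang and Yan [18] estimated the finite element error of the optimal value rather than that of the solution, and obtained the order $h^2$. They also observed that the control error is $O(h)$ provided that, for some $\kappa>0$,

$$J_z(v)\ge J_z(u)+\kappa\|v-u\|_{L^2}^2\tag{3}$$

for all $v\in K$ near the solution $u$. This leaves a basic question. Is the restriction to the optimal value necessary, or do the usual norm estimates hold for all but exceptional targets?

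The norm estimates that we know of for such nonconvex problems are conditional. For smooth equations they assume a second-order sufficient condition [1]. For (2), first-order conditions were derived in [5], and Nhu [11] obtained no-gap second-order conditions under a structural assumption on the set where the optimal state is small. Clason, Nhu and Rösch [6] proved error estimates for a nonsmooth quasilinear problem under hypotheses of both kinds. In the other direction, tracking problems can have several solutions for suitable data [4, 13], but these results do not say how often this happens. Second-order conditions are generic in smooth finite-dimensional optimization [15]; see [2] for generic results in the control of ordinary differential equations.

We show that for (1)-(2) the answer is decided by the smallest interior angle $\omega_{\min}$ of $\Omega$, for all values of $\alpha,\lambda,q>0$. Fix a sequence of quasi-uniform meshes.

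* If $\omega_{\min}>\pi/3$, then for an open dense set of targets in $L^2(\Omega)$ the state has a regular nodal set and (3) holds on all of $K$. Every discrete solution then has control error $O(h)$ and state error $O(h^{2-\epsilon})$ in $L^2$ (Theorems 3.7 and 3.8).
* If $\omega_{\min}\le\pi/3$, then nonuniqueness occurs for a dense set of targets. Given any rate, there is a residual set of targets for which the solution is unique, (3) fails, and neither the control nor the state converges at that rate (Theorem 4.3).

Thus norm estimates are typical on every rectangle. On every triangle they typically fail, although the optimal value still converges with order $h^2$.

The threshold has a simple origin. At distance $r$ from a vertex with angle $\omega$, the state is normally of size $r^{\pi/\omega}$. A change of the target there, of unit $L^2$ norm, can move the state by $r^3$. So the sign of the state near the vertex is robust only if $\pi/\omega<3$.

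The main difficulty is the first case. The adjoint equation contains the discontinuous coefficient $1_{\{y>0\}}$, so the Sard–Smale theorem does not apply. We instead subtract from the cost a convex functional which repels degenerate zeros of the state, and read its subgradient as a small change of the target, as in Toland's duality [17]. A maximal function argument along a monotone family of states then removes the degeneracies at the boundary. Monotone families are a standard tool in the generic regularity of free boundaries [8]. Sublevel set bounds were used to exclude singular nodal points of a planar fourth-order problem in [10]. The dense nonuniqueness in the second case resembles Zamfirescu's theorem on nearest points in typical compact sets [19].

Section 2 describes the scheme and the optimality system. Section 3 treats angles larger than $\pi/3$, and Section 4 treats the remaining case.

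## 2. Weak form and finite element scheme

We write $\|\cdot\|_m$ for the norm of $H^m(\Omega)$, $\|\cdot\|_\infty$ for the maximum norm and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. Put $Y=H^2(\Omega)\cap H_0^1(\Omega)$, $y^+=\max(0,y)$ and $d(x)=\operatorname{dist}(x,\partial\Omega)$. The letters $c,C$ denote positive constants independent of $h$. By the Sobolev embedding, for each $\beta\in(0,1)$,

$$|v|\le C\|v\|_2\,d^\beta\qquad\forall v\in Y.\tag{4}$$

The state $y=S(u)\in H_0^1(\Omega)$ is defined by

$$(\nabla y,\nabla v)+\lambda(y^+,v)=(u,v)\qquad\forall v\in H_0^1(\Omega).\tag{5}$$

For measurable $0\le\xi\le1$, let $G_\xi$ be the solution operator of $-\Delta+\lambda\xi$ with zero boundary values. These operators are uniformly bounded from $L^2(\Omega)$ to $Y$, and $0\le G_1f\le G_\xi f\le G_0f$ for $f\ge0$. If $y=S(u)$ and $\tilde y=S(\tilde u)$, then

$$\tilde y-y=G_\xi(\tilde u-u),\qquad \xi=\int_0^11_{\{y+s(\tilde y-y)>0\}}\,ds.\tag{6}$$

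Hence $S:L^2(\Omega)\to Y$ is Lipschitz and order preserving. It maps weakly convergent sequences to uniformly convergent ones, so (1) has a solution.

Let $T^h$ be shape regular, quasi-uniform triangulations of $\Omega$, where the maximal element diameter $h$ runs through a sequence $h_k\to0$. Let $V_0^h\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions, and let $K^h$ consist of the piecewise constant elements of $K$. Denote elementwise averaging by $\Pi_h$. Replacing $H_0^1(\Omega)$ by $V_0^h$ in (5) defines $S_h(u)$. The scheme of [18] is

$$\min_{u_h\in K^h}J_{z,h}(u_h)=\frac12\|y_h-z\|_0^2+\frac\alpha2\|u_h\|_0^2,\qquad y_h=S_h(u_h).\tag{7}$$

Comparison with the Ritz projection and the monotonicity of $y^+$ give (see [3])

$$\|S(u)-S_h(u)\|_0+h\|S(u)-S_h(u)\|_1\le Ch^2\|u\|_0.\tag{8}$$

We use the adjoint state as a parameter. Define

$$u(p)=\min(q,-p/\alpha),\qquad y(p)=S(u(p)),\qquad F(p)=y(p)-\lambda1_{\{y(p)>0\}}\,p,$$

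and put $Z(p)=\Delta p+F(p)$ for $p\in Y$. Thus $Z(p)=z$ is the adjoint equation $-\Delta p+\lambda1_{\{y>0\}}p=y-z$ with $y=y(p)$. Let $\mathcal P(z)$ be the set of $p\in Y$ such that $Z(p)=z$ and $u(p)$ solves (1).

The linearization error $R(\tilde y,y)=\tilde y^+-y^+-1_{\{y>0\}}(\tilde y-y)$ satisfies

$$0\le R(\tilde y,y)\le|\tilde y-y|\,1_{\{|y|\le|\tilde y-y|\}}.\tag{9}$$

Let $p\in Y$, $u=u(p)$, $y=y(p)$, $z=Z(p)$, $\tilde u\in K$ and $\tilde y=S(\tilde u)$. Testing the adjoint equation with $\tilde y-y$ gives

$$J_z(\tilde u)-J_z(u)=\frac12\|\tilde y-y\|_0^2+\frac\alpha2\|\tilde u-u\|_0^2+(p+\alpha u,\tilde u-u)-\lambda\int_\Omega pR(\tilde y,y).\tag{10}$$

The third term is nonnegative, because $p+\alpha u$ is nonpositive and vanishes where $u<q$.

The first-order condition below is essentially that of [5, 11].

**Lemma 2.1.** *(a) The map $F:C(\bar\Omega)\to L^2(\Omega)$ is continuous.*

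*(b) Every solution of (1) equals $u(p)$ for exactly one $p\in\mathcal P(z)$.*

*(c) The sets $\mathcal P(z)$ are bounded in $Y$, uniformly for bounded $z$. If $z_k\to z$ and $p_k\in\mathcal P(z_k)$, then a subsequence of $p_k$ converges in $Y$ to an element of $\mathcal P(z)$.*

*(d) For every solution of (7) there are $p_h\in V_0^h$ and $1_{\{y_h>0\}}\le\xi_h\le1_{\{y_h\ge0\}}$ with*

$$(\nabla p_h,\nabla v_h)+\lambda(\xi_hp_h,v_h)=(y_h-z,v_h)\quad\forall v_h\in V_0^h,\qquad u_h=u(\Pi_hp_h).\tag{11}$$

*Proof.* Almost everywhere on $\{y(p)=0\}$ we have $\Delta y(p)=0$. Hence $u(p)=0$ there, and so $p=0$ because $q>0$. Now (a) follows by dominated convergence.

Let $u$ be a solution. Replace $y^+$ by $\frac12(y+\sqrt{y^2+\epsilon^2})$, add $\frac12\|\cdot-u\|_0^2$ to the cost, and let $u_\epsilon$ solve the resulting smooth problem. The smoothing changes all states by $O(\epsilon)$, so $\|u_\epsilon-u\|_0^2\le C\epsilon$. Passing to the limit in the smooth optimality system gives $u=u(p)$ and $p=G_\xi(y-z)$, with $1_{\{y>0\}}\le\xi\le1_{\{y\ge0\}}$. Since $p=0$ a.e. on $\{y=0\}$, we may take $\xi=1_{\{y>0\}}$, and this determines $p$. This proves (b). The same smoothing argument gives (d).

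The bound in (c) follows from $J_z(u)\le J_z(0)$. A subsequence of $p_k$ therefore converges uniformly, and then $\Delta p_k=z_k-F(p_k)$ converges in $L^2(\Omega)$. Optimality passes to the limit. □

We also recall the goal-oriented estimate of [18], in the form that we need.

**Lemma 2.2.** *If $u$ solves (1) and $u_h$ solves (7), then*

$$|J_{z,h}(u_h)-J_z(u)|\le Ch^2,\qquad J_z(u_h)-J_z(u)\le Ch^2.$$

*Proof.* By Lemma 2.1, $u\in H^1(\Omega)$. We have $\Pi_hu\in K^h$, $\|\Pi_hu\|_0\le\|u\|_0$ and $\|S(\Pi_hu)-S(u)\|_0\le C\|\Pi_hu-u\|_{-1}\le Ch^2$. By (8), with increasing constants,

$$J_z(u)\le J_z(u_h)\le J_{z,h}(u_h)+Ch^2\le J_{z,h}(\Pi_hu)+Ch^2\le J_z(u)+Ch^2.\qquad\square$$

Finally, let $a_j$ be the vertices of $\Omega$, let $\omega_j$ be their angles, and put $\gamma_j=\pi/\omega_j>1$. In polar coordinates $(r,\theta)$ at $a_j$, with $0<\theta<\omega_j$, set

$$\phi_j=r^{\gamma_j}\sin\gamma_j\theta,\qquad\Phi_j=I_{\gamma_j}(\sqrt\lambda\,r)\sin\gamma_j\theta,$$

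where $I_\gamma$ is the modified Bessel function. Then $\Delta\phi_j=0$ and $\Delta\Phi_j=\lambda\Phi_j$. Near $a_j$, both functions are comparable to the weight

$$\varphi(x)=d(x)\prod_i|x-a_i|^{\gamma_i-1}.$$

## 3. Error estimates when all angles exceed $\pi/3$

In this section $\gamma_j<3$ for all $j$. Fix $\beta\in(17/18,1)$ with $2\beta>\gamma_j-1$ for all $j$. Then also $\beta>\gamma_j-2$.

### 3.1. Regular states

**Lemma 3.1.** *Let $v\in Y$ and $|\Delta v|\le Ad^\beta$. Then $v/\phi_j$ extends continuously to a fixed neighborhood of $a_j$ in $\bar\Omega$, and is bounded there by $CA$.*

*Proof.* The conformal map $\zeta=r^{\gamma_j}e^{i\gamma_j\theta}$ transforms $v$ into an $H^1$ function $\tilde v$ on a half disc, vanishing on the diameter. We have $|\tilde v|\le CA$ and $|\Delta\tilde v|\le CA|\zeta|^{(\beta+2)/\gamma_j-2}$. The exponent exceeds $-1$, so $\Delta\tilde v\in L^m$ for some $m>2$. By odd reflection, $\tilde v$ is $C^1$ near $0$ with norm at most $CA$. Since $\phi_j=\operatorname{Im}\zeta$, the claim follows. □

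Let $B$ be a disc with $\bar B\subset\Omega$, and let $\psi$ be bounded with compact support in $\Omega$. Then

$$G_11_B\ge c\varphi,\qquad G_0\psi\le C\varphi.\tag{12}$$

Away from the vertices this follows from Hopf's lemma and $C^1$ regularity. Near a vertex it follows from comparison with $\Phi_j$ and from Lemma 3.1.

By (4) and Lemma 3.1, the quotient $y(p)/\phi_j$ near $a_j$ depends continuously on $p\in Y$ in the maximum norm. On compact subsets of $\bar\Omega$ without vertices, the Schauder estimates bound $y(p)$ in $C^{2,1/2}$ by $C\|p\|_2$. Hence $y(p)$ depends continuously on $p$ in $C^2$ there.

We call $p\in Y$ *regular* if $y=y(p)$ has the following properties.

* **(R1)** $y$ and $\nabla y$ have no common zero in $\Omega$.
* **(R2)** On each open edge, the normal derivative $\partial_{\mathbf n}y$ has only simple zeros.
* **(R3)** $(y/\phi_j)(a_j)\ne0$ for all $j$.

To measure the distance from degeneracy, we decompose $\Omega$ into Whitney squares $Q$ with side lengths $\ell_Q$, see [16]. The doubled square $2Q$ lies in $\Omega$, and $d$ is comparable to $\ell_Q$ on it. There are at most $C/\ell$ squares of dyadic side length $\ell$, so $\sum_Q\ell_Q^s<\infty$ for $s>1$. Put

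$$M_Q(y)=\sup_{t>0}\frac{|Q\cap\{|y|\le t\}|}{t},\qquad N(y)=\sum_Q\ell_Q^{17/6}M_Q(y).$$

By (4) and (9), for $p,y,\delta\in Y$ and $\rho>0$,

$$\sum_{\ell_Q\le\rho}\int_Q|p|\,R(y+\delta,y)\le C\rho^{3\beta-17/6}N(y)\,\|p\|_2\|\delta\|_2^2.\tag{13}$$

The exponent of $\rho$ is positive.

**Lemma 3.2.** *Let $p$ be regular. There are a neighborhood of $p$ in $Y$, a constant $c>0$ and a finite cover of $\bar\Omega$ by convex, relatively open sets $V$, each of one of the following types:*

*(i) $|y|\ge c\varphi$ on $V$;*

*(ii) $\bar V$ contains no vertex, and $\partial_{\mathbf e}y\ge cd$ on $V$ for a fixed unit vector $\mathbf e$.*

*Here $y=y(p')$ for any $p'$ in the neighborhood. All such $p'$ are regular, and $N(y(p'))$ is bounded on the neighborhood.*

*Proof.* Alternative (i) holds near a vertex, near an edge point with $\partial_{\mathbf n}y(p)\ne0$, and near an interior point with $y(p)\ne0$. Alternative (ii) holds near an interior zero. Near a zero of $\partial_{\mathbf n}y(p)$ it holds with $\mathbf e$ tangential, since $\partial_{\mathbf e}y$ vanishes on the edge and $\partial_{\mathbf n}\partial_{\mathbf e}y\neq0$. Compactness and the continuity properties above give the cover.

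The two alternatives imply (R1)-(R3). Since $\varphi\ge cd^3$, a set of type (i) contributes at most $C\ell_Q^{-1}$ to $M_Q(y)$. For a set of type (ii), integration along $\mathbf e$ gives

$$|Q\cap V\cap\{|y|\le t\}|\le Ct.\tag{14}$$

Thus $N(y)\le C\sum_Q\ell_Q^{11/6}<\infty$. □

**Lemma 3.3.** *Let $y\in C^2(\Omega)$ and $M_Q(y)<\infty$ for all $Q$. Then $D^2y$ is definite at every common zero of $y$ and $\nabla y$.*

*Proof.* Let the point be the origin. Near it, $\{|y|\le t\}$ has measure $O(t)$.

Suppose that $D^2y(0)$ is singular. In suitable coordinates, for every $\epsilon\in(0,1)$, we have $|y|\le Cx_1^2+\epsilon x_2^2$ near $0$. For small $t$ the measure is then at least $ct/\sqrt\epsilon$, with $c$ independent of $\epsilon$. This is impossible.

Suppose that $D^2y(0)$ is indefinite. Then $y$ has a zero on each circle $|x|=r\le r_0$, and $|\nabla y|\le Cr$ on that circle. For $r\ge\sqrt t$ we get $|y|\le t$ on an arc of length $ct/r$. The measure is at least $ct\log(r_0/\sqrt t)$, which is again impossible. □

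### 3.2. Generic quadratic growth

We call $p\in Y$ *$\kappa$-stable* if (3) holds for all $v\in K$, with $u=u(p)$ and $z=Z(p)$. We call it *stable* if this is so for some $\kappa>0$. In that case $u(p)$ is the only solution and $\mathcal P(Z(p))=\{p\}$.

The next lemma is the main step.

**Lemma 3.4.** *Every nonempty open subset of $L^2(\Omega)$ contains a target $Z(\bar p)$ such that $\bar p$ is stable, $\bar y=y(\bar p)$ satisfies (R1), and*

$$M_Q(\bar y)\le C\ell_Q^{-5/3}\qquad\text{for all }Q.\tag{15}$$

*Proof.* Let $z_0\in L^2(\Omega)$ and $\epsilon>0$.

*Step 1: choice of the target.* Consider triples $(B,i,\sigma)$, where $B$ is an open axis-parallel square with rational vertices and $\bar B\subset\Omega$, $i\in\{1,2\}$ and $\sigma=\pm1$. Let $(B_m,i_m,\sigma_m)$, $m\ge1$, be a sequence containing each triple infinitely often. Put $g_m=\epsilon^24^{-m}$ and

$$\mathcal C_0=\{\xi:0\le\xi\le\epsilon d^{-1/3}\},\qquad
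\mathcal C_m=\Big\{\sigma_m\xi:\ 0\le\xi\le1_{B_m},\ \int\xi\,dx_{i_m}\le g_m\text{ on a.e. line}\Big\}.$$

These sets are closed and convex in $L^2(\Omega)$, and the elements of $\mathcal C_m$ have norm at most $C\epsilon2^{-m}$. Let $\Psi_m(y)=\max_{\xi\in\mathcal C_m}(\xi,y)$. The sum $\Psi=\sum_{m\ge0}\Psi_m$ is Lipschitz on $L^2(\Omega)$. Hence $J_{z_0}(u)-\Psi(S(u))$ has a minimizer $\bar u$ in $K$.

Let $\bar y=S(\bar u)$. Choose $\xi_m\in\mathcal C_m$ with $(\xi_m,\bar y)=\Psi_m(\bar y)$, taking $\xi_0=\epsilon d^{-1/3}1_{\{\bar y>0\}}$. The target $\bar z=z_0+\sum_m\xi_m$ satisfies $\|\bar z-z_0\|_0\le C\epsilon$, with $C$ depending only on $\Omega$. From now on $\epsilon$ is fixed, and constants may depend on it.

Set $D_m(y)=\Psi_m(y)-(\xi_m,y)\ge0$. The minimality of $\bar u$ says that, for $u\in K$ and $y=S(u)$,

$$J_{\bar z}(u)-J_{\bar z}(\bar u)\ge\sum_{m\ge0}D_m(y),\qquad\text{where }D_0(y)=\epsilon\int_\Omega d^{-1/3}R(y,\bar y).\tag{16}$$

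So $\bar u$ solves (1) for $\bar z$, and $\bar u=u(\bar p)$ with $Z(\bar p)=\bar z$. Since $\lambda\int|\bar p|R\le CD_0$, (10) and (16) show that $\bar p$ is stable.

The set $L_0=\{x\in\Omega:2\lambda|\bar p|\ge\epsilon d^{-1/3}\}$ is a compact subset of $\{\bar p\ne0\}$. Suppose that $u-\bar u$ vanishes where $\bar u=q$. Then the third term of (10) is zero, and (10) and (16) give

$$\frac12D_0(y)+\sum_{m\ge1}D_m(y)\le C\|u-\bar u\|_0^2+C\int_{L_0}R(y,\bar y).\tag{17}$$

*Step 2: squares near the boundary.* For all but finitely many $Q$, the square $2Q$ is disjoint from $L_0$ and $|\bar p|<\alpha q/2$ on it. For such $Q$ take $b\in C_c^\infty(2Q)$ with $0\le b\le1$, $b=1$ on $Q$ and $|\Delta b|\le C\ell_Q^{-2}$.

The states $\bar y\pm2tb$ belong to controls which differ from $\bar u$ only on $2Q$, and by at most $Ct\ell_Q^{-2}$. These controls are admissible for $t\le c\ell_Q^2$. On $Q$ the two remainders $R$ add up to $(2t-|\bar y|)^+$. Thus (17) yields

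$$\ell_Q^{-1/3}\,t\,|Q\cap\{|\bar y|\le t\}|\le Ct^2\ell_Q^{-2}.$$

For $t>c\ell_Q^2$ we have $|Q|/t\le C$. This proves (15) for these squares.

*Step 3: the terms with $m\ge1$.* Put $E_\nu=\{x\in\Omega:|\bar y|+|\nabla\bar y|\le\nu\}$. We claim that for every compact $L\subset\{\bar p\ne0\}$ and every $n\in\mathbb N$ there is $\nu>0$ such that

$$n\int_{L\cap E_\nu}R(y,\bar y)\le\sum_{m\ge1}D_m(y)\qquad\text{whenever }\|y-\bar y\|_\infty\le\nu.\tag{18}$$

On $L\cap\{\bar y=0\}$ we have $\Delta\bar y=-\bar u\ne0$. So this set is covered by the squares of finitely many triples $(B,i,\sigma)$ with $\sigma\partial_{ii}\bar y\le-c$ on $B$. For small $\nu$ these squares also cover $L\cap E_\nu$. For each of these triples select $n$ indices $m$ at which it occurs.

Fix one triple and one of its indices $m$. Let $W$ be the union of the maximal segments of $B$ in direction $x_i$ that meet $E_\nu$. By Taylor's formula, $\{\sigma\bar y\ge-\nu\}$ has length at most $C\sqrt\nu$ on each such segment. Choose $\nu$ so small that $C\sqrt\nu\le g_m$ for all selected indices.

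Then replacing $\xi_m$ on $W$ by $\sigma1_{\{\sigma y>0\}}$ gives an element of $\mathcal C_m$, whenever $\|y-\bar y\|_\infty\le\nu$. Take first $y=\bar y$, and note that $\bar y$ has at most two zeros on each segment. The maximality of $\xi_m$ forces $\xi_m=\sigma1_{\{\sigma\bar y>0\}}$ a.e. on $W$. For general $y$ it follows that

$$D_m(y)\ge\int_W\big(1_{\{\sigma y>0\}}-1_{\{\sigma\bar y>0\}}\big)\sigma y=\int_WR(y,\bar y).$$

Summing over the selected indices proves (18).

We also have

$$\int_{L\setminus E_\nu}R(y,\bar y)\le C_\nu\|y-\bar y\|_\infty^2\qquad\text{whenever }\|y-\bar y\|_\infty\le\nu/2.\tag{19}$$

Indeed, by (9) only points of the compact set $L\cap\{|\nabla\bar y|\ge\nu/2\}$ contribute. On this set, $\{|\bar y|\le t\}$ has measure at most $C_\nu t$.

*Step 4: the interior.* Take a disc $B$ with $\bar B\subset\Omega$ on which $|\bar p|<\alpha q/2$. Let $y_{\pm t}=S(\bar u\pm t1_B)$ for $0<t\le q/2$. By (6) and (12), $ct\varphi\le\pm(y_{\pm t}-\bar y)\le Ct$. Therefore

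$$R(y_t,\bar y)+R(y_{-t},\bar y)\ge(ct\varphi-|\bar y|)^+.\tag{20}$$

Use (18) and (19) with $L=L_0$ and one sufficiently large $n$ to absorb the last term of (17). We obtain a constant $C_0$ such that

$$\sum_{m\ge0}D_m(y_{\pm t})\le C_0t^2\qquad\text{for all small }t.\tag{21}$$

The term $m=0$ and (20) show that $M_Q(\bar y)<\infty$ for every $Q$. This completes the proof of (15).

Suppose that $\bar y$ and $\nabla\bar y$ vanish at $x_0\in\Omega$. By Lemma 3.3, $\Delta\bar y(x_0)\ne0$, so $\bar p(x_0)\ne0$. Apply (18) with a small closed disc $L$ around $x_0$ and an arbitrary $n$. The right side of (20) is at least $ct$ on a disc of radius $c\sqrt t$ around $x_0$. This disc lies in $L\cap E_\nu$ for small $t$. Hence (21) gives $cn\le2C_0$, with $c$ independent of $n$. This contradiction proves (R1). □

The state $\bar y$ may still be degenerate on the boundary. We now remove this degeneracy while keeping $N$ bounded.

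**Lemma 3.5.** *Let $\bar p$ be as in Lemma 3.4. Then $N(\bar y)<\infty$, and there are regular $p_k\le\bar p$ such that $p_k\to\bar p$ in $Y$, $|\{p_k=-\alpha q\}|=0$ and $\sup_kN(y(p_k))<\infty$.*

*Proof.* By (15), $\ell_Q^{17/6}M_Q(\bar y)\le C\ell_Q^{7/6}$, so $N(\bar y)<\infty$. Let $B$ be the disc from Step 4. Take $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$ and $\psi=1$ on $B\cup\{\bar p\le-\alpha q/2\}$. For $0\le s\le q/2$ put $p_s=\bar p-\alpha s\psi$ and $y_s=y(p_s)$.

If $s'<s$, then $(s-s')1_B\le u(p_s)-u(p_{s'})\le(s-s')\psi$. By (6) and (12),

$$c(s-s')\varphi\le y_s-y_{s'}\le C(s-s')\varphi.\tag{22}$$

*Step 1: an averaged bound for $N$.* Fix $Q$ and $0<t\le q/2$, and let $s\in[0,t]$. On $Q$ the weight $\varphi$ is comparable to a constant $\varphi_Q$, uniformly in $Q$. For levels $t'\ge t\varphi_Q$, (22) gives $|Q\cap\{|y_s|\le t'\}|\le Ct'M_Q(\bar y)$.

For $t'<t\varphi_Q$, the set $Q\cap\{|y_s|\le t'\}$ lies in $E=Q\cap\{|\bar y|\le Ct\varphi_Q\}$. Let $\hat s(x)$ be the unique minimizer of $s'\mapsto|y_{s'}(x)|$ on $[0,t]$. Let $\mu$ be the image under $\hat s$ of Lebesgue measure on $E$. Its mass is at most $Ct\varphi_QM_Q(\bar y)$. If $|y_s(x)|\le t'$, then $|s-\hat s(x)|\le Ct'/\varphi_Q$ by (22). Consequently

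$$M_Q(y_s)\le CM_Q(\bar y)+C\varphi_Q^{-1}\mu^*(s),$$

where $\mu^*$ is the Hardy–Littlewood maximal function of $\mu$.

The weak type inequality $|\{\mu^*>a\}|\le C\mu(\mathbb R)/a$ implies $\int_0^t(\mu^*)^{9/10}ds\le Ct^{1/10}\mu(\mathbb R)^{9/10}$. Since the power $9/10$ is subadditive, we obtain

$$\frac1t\int_0^tN(y_s)^{9/10}ds\le C\sum_Q\big(\ell_Q^{17/6}M_Q(\bar y)\big)^{9/10}\le C\sum_Q\ell_Q^{21/20}<\infty,\tag{23}$$

uniformly in $t$.

*Step 2: almost every $p_s$ is regular.* By (23), Lemma 3.3 applies to $y_s$ for a.e. $s$. If (R1) fails for such an $s$, then the maximum or the minimum of $y_s$ over some closed rational disc in $\Omega$ is zero. By (22), this happens for only countably many $s$.

Let $I$ be a compact segment of an open edge. If $x,x'\in I$ are multiple zeros of $\partial_{\mathbf n}y_s$ and $\partial_{\mathbf n}y_{s'}$ respectively, then (22) and the $C^{2,1/2}$ bound give

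$$c|s-s'|\le|\partial_{\mathbf n}y_s(x')|\le C|x-x'|^{3/2}.$$

Dividing $I$ into $n$ equal parts, we see that the set of such $s$ has outer measure at most $Cn^{-1/2}$. So (R2) holds for a.e. $s$.

By (22), $(y_s/\phi_j)(a_j)$ is strictly increasing in $s$. So (R3) fails for only finitely many $s$.

Finally, $\{p_s=-\alpha q\}\subset\{\bar p=\alpha(s-q)\}$, and this is a null set for all but countably many $s$. By (23) we can choose $s_k\to0$ outside all the exceptional sets, with $N(y_{s_k})$ bounded. □

It remains to show that global optimality survives these perturbations. The curvature term in the proof is of the kind studied in [6, 11].

**Lemma 3.6.** *Let $\bar p$ be stable, and let $\bar y=y(\bar p)$ satisfy (R1) and $N(\bar y)<\infty$. Let $p_k\to\bar p$ in $Y$, with*

$$\sup_kN(y(p_k))<\infty,\qquad|\{u(\bar p)=q\}\setminus\{u(p_k)=q\}|\to0.\tag{24}$$

*Then there is $\kappa>0$ such that $p_k$ is $\kappa$-stable for all large $k$.*

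*Proof.* Write $u_k,y_k,z_k$ for $u(p_k),y(p_k),Z(p_k)$, and $\bar u,\bar z$ for $u(\bar p),Z(\bar p)$. Let $\Gamma=\Omega\cap\{\bar y=0\}$.

*Step 1: the second-order limit.* Let $t_k\downarrow0$ and $v_k\rightharpoonup v$ in $L^2(\Omega)$. Put $\eta_k=(S(u_k+t_kv_k)-y_k)/t_k$. Since $\Gamma$ is a null set, (6) shows that $\eta_k$ converges to $\eta=G_{1_{\{\bar y>0\}}}v$, weakly in $Y$ and uniformly. We claim that

$$\|\eta_k\|_0^2-\frac{2\lambda}{t_k^2}\int_\Omega p_kR(y_k+t_k\eta_k,y_k)\ \longrightarrow\ \mathcal B(v):=\|\eta\|_0^2-\lambda\int_\Gamma\frac{\bar p\,\eta^2}{|\nabla\bar y|}\,d\mathcal H^1.\tag{25}$$

Let $f_k\to f$ uniformly, where these are continuous functions supported in a fixed compact subset of $\Omega$. Then

$$\frac2{t_k^2}\int_\Omega f_kR(y_k+t_k\eta_k,y_k)\to\int_\Gamma\frac{f\eta^2}{|\nabla\bar y|}\,d\mathcal H^1.\tag{26}$$

To see this, use a partition of unity to reduce to a square on which, say, $\partial_2\bar y\ge c$. There $y_k\to\bar y$ in $C^1$. Substitute $s=y_k/t_k$ for $x_2$, and use dominated convergence together with $\int_{\mathbb R}R(s+a,s)\,ds=a^2/2$.

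This argument uses only the uniform convergence of $\eta_k$. Taking $1$ in place of $\eta_k$, and letting $f$ increase to $d^{3\beta}$, we get

$$\int_\Gamma d^{3\beta}|\nabla\bar y|^{-1}\,d\mathcal H^1\le C\sup_kN(y_k).$$

By (4), $\mathcal B$ is therefore a continuous quadratic form on $L^2(\Omega)$. By (13), a thin boundary strip contributes uniformly little to the integral on the left of (25). So (25) follows from (26). It also holds for the constant sequence $p_k=\bar p$.

*Step 2: positivity at $\bar p$.* Call $v\in L^2(\Omega)$ critical if $v\le0$ on $\{\bar u=q\}$ and $(\bar p+\alpha\bar u)v=0$ a.e. For critical $v$ let $v^n=v\,1_{\{v\le n(q-\bar u)\}}$. Then $\bar u+tv^n\in K$ for $0<t\le1/n$, and $v^n\to v$. Let $\bar p$ be $\bar\kappa$-stable. Using (10) and (25) as $t\to0$, and then letting $n\to\infty$, we obtain

$$\mathcal B(v)+\alpha\|v\|_0^2\ge2\bar\kappa\|v\|_0^2.\tag{27}$$

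*Step 3: conclusion.* Suppose the lemma is false. Along a subsequence there are $\tilde u_k\in K$ and $\kappa_k\to0$ with

$$J_{z_k}(\tilde u_k)-J_{z_k}(u_k)<\kappa_kt_k^2,\qquad t_k=\|\tilde u_k-u_k\|_0.$$

The $\tilde u_k$ are bounded, and $z_k\to\bar z$. So $\tilde u_k$ is a minimizing sequence for $J_{\bar z}$, and the stability of $\bar p$ gives $t_k\to0$. We may assume that $v_k=(\tilde u_k-u_k)/t_k\rightharpoonup v$, where $\|v\|_0\le1$.

Divide (10) by $t_k^2$ and use (25). We find that $\mathcal B(v)+\alpha\le0$, and that the nonnegative numbers $(p_k+\alpha u_k,v_k)/t_k$ are bounded. Hence $(\bar p+\alpha\bar u,v)=0$. By (24), $v\le0$ on $\{\bar u=q\}$, so $v$ is critical. Now (27) gives

$$\alpha(1-\|v\|_0^2)+2\bar\kappa\|v\|_0^2\le0,$$

which is impossible. □

Lemmas 3.4-3.6 lead to the first main result.

**Theorem 3.7.** *Let all angles of $\Omega$ exceed $\pi/3$. There is an open dense set $\mathcal O\subset L^2(\Omega)$ such that, for $z\in\mathcal O$, problem (1)-(2) has exactly one solution $u$. Its state satisfies (R1)-(R3), and (3) holds for all $v\in K$, with $\kappa>0$ locally uniform in $z$.*

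*Proof.* Let $\mathcal V$ be the set of regular $p$ that have a neighborhood consisting of $\kappa$-stable elements, for a common $\kappa>0$. By Lemma 3.2, $\mathcal V$ is open. Put $\mathcal O=Z(\mathcal V)$.

Let $p\in\mathcal V$ and $z_k\to Z(p)$. Since $\mathcal P(Z(p))=\{p\}$, Lemma 2.1 shows that any $p_k\in\mathcal P(z_k)$ converge to $p$. So $\mathcal O$ is open and $\kappa$ is locally uniform.

Let $U\subset L^2(\Omega)$ be open and nonempty. Take $\bar p$ from Lemma 3.4 and $p_k$ from Lemma 3.5. Since $p_k\le\bar p$, (24) holds. By Lemma 3.6, some $p^*=p_k$ is regular and stable, with $Z(p^*)\in U$ and $|\{p^*=-\alpha q\}|=0$.

By this last property and Lemma 3.2, every sequence converging to $p^*$ eventually satisfies (24), with $p^*$ in place of $\bar p$. A second application of Lemma 3.6 shows that $p^*\in\mathcal V$. So $\mathcal O$ is dense. □

### 3.3. Convergence rates

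The first estimate below follows from (3) as in [18]. For the second, we show that each discrete solution is close to the exact solution for a nearby target. The postprocessed control $u(p_h)$ is that of Meyer and Rösch [9].

**Theorem 3.8.** *Let all angles of $\Omega$ exceed $\pi/3$, let $z\in\mathcal O$, and let $(y,u)$ be the optimal pair. For each $\epsilon\in(0,1)$ there is a constant $C$, depending on $z$, such that every solution of (7) satisfies*

$$\|u-u_h\|_0+\|y-y_h\|_1\le Ch,\qquad\|y-y_h\|_0+\|u-u(p_h)\|_0\le Ch^{2-\epsilon}.$$

*Proof.* The first estimate follows from Theorem 3.7, Lemma 2.2 and (8). For the second we may assume that $h$ is small. Let $p\in\mathcal V$ be the adjoint state.

*Step 1: a nearby target.* Define $\hat p\in Y$ by $-\Delta\hat p=y_h-z-\lambda\xi_hp_h$. By (11), $p_h$ is bounded in $H^1(\Omega)$ and is the Ritz projection of $\hat p$. So $\|\hat p-p_h\|_0\le Ch^2$. Moreover,

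$$\hat p-p=G_{\xi_h}\big(y_h-y+\lambda\xi_h(\hat p-p_h)+\lambda(1_{\{y>0\}}-\xi_h)p\big).$$

Since $y\ne0$ a.e., it follows that $\hat p\to p$ in $Y$. Hence $\hat p$ is stable and lies in the neighborhood from Lemma 3.2.

Put $\hat u=u(\hat p)$, $\hat y=y(\hat p)$, $\hat z=Z(\hat p)$ and $e=\hat y-y_h$. Then

$$\hat z-z=e+\lambda\xi_h(p_h-\hat p)+\lambda(\xi_h-1_{\{\hat y>0\}})\hat p.$$

The last term vanishes where $|\hat y|>|e|$. Combining (3) with $J_{\hat z}(\hat u)\le J_{\hat z}(u)$ gives $\kappa\|\hat u-u\|_0^2\le(\hat z-z,\hat y-y)$. Applying (4) to $\hat p$ and to $\hat y-y$, we obtain

$$\|\hat u-u\|_0\le C\Big(h^2+\|e\|_0+\int_{\{|\hat y|\le|e|\}}d^{2\beta}\Big).\tag{28}$$

*Step 2: the control discretization.* We show that

$$\|G_0(\hat u-u_h)\|_\infty\le Ch^{2-\epsilon}.\tag{29}$$

With $f=q+\hat p/\alpha$ we have

$$\hat u-u_h=(\hat u-\Pi_h\hat u)+\big((\Pi_hf)^+-\Pi_h(f^+)\big)+\big(u(\Pi_h\hat p)-u(\Pi_hp_h)\big).$$

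The third term is $O(h^2)$ in $L^2$. The first is $O(h^2)$ in $W^{-1,3}$, since $\hat u$ is bounded in $W^{1,3}$. The operator $G_0$ maps both spaces into $L^\infty$.

For the second term, extend $f$ boundedly to $H^2(\mathbb R^2)$ with fixed compact support, and let $A_h$ denote averaging over discs of radius $h$. Any average $A$ satisfies $A(f^+)-(Af)^+=\min(A(f^+),A((-f)^+))$. By quasi-uniformity,

$$0\le\Pi_h(f^+)-(\Pi_hf)^+\le C\big(A_h(f^+)-(A_hf)^+\big).$$

The integral of the last bracket over $\mathbb R^2$ equals $\int(f^+-(A_hf)^+)$, which is at most $\|f-A_hf\|_{L^1}\le Ch^2$. So the second term is $O(h^2)$ in $L^1$. It is also uniformly bounded, and hence is $O(h^{2/m})$ in $L^m$. Since $G_0$ maps $L^m$ into $L^\infty$ for every $m>1$, (29) follows.

*Step 3: the state discretization.* Let $w=G_0(u_h-\lambda y_h^+)$. Its Ritz projection is $y_h$, so $\|w-y_h\|_0\le Ch^2$. For some $0\le\xi\le1$,

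$$\hat y-w=G_\xi\big(\hat u-u_h+\lambda(y_h^+-w^+)\big).$$

The identity $G_\xi g=G_0g-\lambda G_\xi(\xi G_0g)$ and (29) give $\|\hat y-w\|_\infty\le Ch^{2-\epsilon}$.

We next use the interior estimate of Schatz and Wahlbin [14]. If $w-y_h$ satisfies Galerkin orthogonality on a domain $D_1$ with a quasi-uniform mesh, and $D_0\Subset D_1$, then for small $h$

$$\|w-y_h\|_{L^\infty(D_0)}\le C|\log h|\min_{v_h}\|w-v_h\|_{L^\infty(D_1)}+C\|w-y_h\|_{L^2(D_1)},$$

where $v_h$ ranges over the continuous piecewise linear functions. This also applies at points of an open edge, after odd reflection of $w$ and $y_h$ and reflection of the mesh. Away from the vertices, $w$ is bounded in $W^{2,m}$ for every $m<\infty$. Altogether, for each set $V$ of type (ii),

$$\|e\|_0+\|e\|_{L^\infty(V)}\le Ch^{2-\epsilon}.\tag{30}$$

*Step 4: conclusion.* By (14), a set $V$ of type (ii) contributes at most $C\sum_Q\ell_Q^{2\beta}\|e\|_{L^\infty(V)}$ to the integral in (28). A set of type (i) contributes at most

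$$C\int_\Omega d^{2\beta}\varphi^{-1}|e|\le C\|e\|_0.$$

Here we used that $d^{2\beta}/\varphi\le Cr^{2\beta-\gamma_j}$ near $a_j$, which is square integrable by the choice of $\beta$. Thus $\|\hat u-u\|_0\le Ch^{2-\epsilon}$. The theorem follows from (30), the Lipschitz continuity of $S$ and $\|\hat p-p_h\|_0\le Ch^2$. □

**Remark 1.** The set $\mathcal O$ does not depend on the meshes. No assumption on the boundary of the active set is needed in Theorem 3.8.

## 4. Failure of error estimates at an angle of at most $\pi/3$

In this section one vertex, placed at the origin, has exponent $\gamma\ge3$. We omit the index $j$. The first lemma shows that optimality can always be destroyed by a small change near this vertex.

**Lemma 4.1.** *The set of $p\in Y$ with $p\notin\mathcal P(Z(p))$ is dense in $Y$.*

*Proof.* We start with two observations.

First, let $v\in Y$ satisfy $-\Delta v+\lambda\xi v=0$ near the origin, with $0\le\xi\le1$. Comparison with the supersolution $\phi$ gives $|v|\le C\phi$ near the origin. If $\xi$ is constant there, then odd reflection and scaled interior estimates also give

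$$|D^mv|\le Cr^{\gamma-m},\qquad m\le4.\tag{31}$$

The function $\Phi$ satisfies (31) as well.

Second, let $\Theta\in C^\infty(\mathbb R)$ be constant on $(-\infty,1]$ and on $[2,\infty)$, and put $\vartheta=\Theta(\log r/\log\epsilon)$ for small $\epsilon>0$. Then $|D^m\vartheta|\le Cr^{-m}/|\log\epsilon|$ for $1\le m\le4$. Let $v$ satisfy (31) and vanish on the two edges at the origin. The commutator

$$[\Delta,\vartheta]v=v\Delta\vartheta+2\nabla\vartheta\cdot\nabla v$$

is supported in $\epsilon^2\le r\le\epsilon$. It vanishes on the edges because $\vartheta$ is radial, so it lies in $Y$. Since $\gamma\ge3$,

$$\|[\Delta,\vartheta]v\|_2^2\le\frac C{|\log\epsilon|^2}\int_{\epsilon^2}^\epsilon r^{2\gamma-7}dr\le\frac C{|\log\epsilon|}\to0.\tag{32}$$

We now change a given $p\in Y$ three times, each time by an arbitrarily small amount.

*Step 1: we may assume that $p=0$ near the origin.* Cutting off $\Delta p$, we may assume that $p$ is harmonic there. Take $\Theta=1$ on $(-\infty,1]$ and $\Theta=0$ on $[2,\infty)$. Then $\Delta(\vartheta p-p)=[\Delta,\vartheta]p\to0$, so $\vartheta p\to p$ in $Y$.

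*Step 2: we may also assume that $y(p)>0$ in $\Omega$ near the origin.* By the first observation, $y=y(p)\ge-A\Phi$ near the origin for some $A>0$. Take $\Theta\ge0$ with $\Theta=0$ on $(-\infty,1]$ and $\Theta=1$ on $[2,\infty)$. Put

$$w=2A\vartheta\Phi\ge0,\qquad\psi=(-\Delta+\lambda)w=-2A[\Delta,\vartheta]\Phi,\qquad p'=p-\alpha\psi.$$

By (32), $p'\to p$ in $Y$. For small $\epsilon$ we have $u(p')=u(p)+\psi$, because $|\psi|<q$ and $p=0$ on the support of $\psi$. Since $(y+w)^+\le y^++w$, the state $y+w$ belongs to a control that is at most $u(p')$. Hence $y(p')\ge y+w$. For $r<\epsilon^2$ we thus have $y(p')\ge A\Phi>0$ and $p'=0$.

*Step 3: creating a double zero.* Now $y=y(p)$ is positive and satisfies $\Delta y=\lambda y$ near the origin, so (31) holds for $y$. Take $\Theta\ge0$ equal to $1$ outside $(1,2)$, vanishing only at $3/2$, with $\Theta''(3/2)>0$. Put $\tilde p=p+\alpha[\Delta,\vartheta]y$. By (32), $\tilde p\to p$ in $Y$.

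For small $\epsilon$ we have $u(\tilde p)=u(p)-[\Delta,\vartheta]y$. Since $\vartheta y\ge0$ near the origin, it follows that $\tilde y:=y(\tilde p)=\vartheta y$. On the arc $r=\epsilon^{3/2}$ in $\Omega$, the state $\tilde y$ vanishes to second order, and $\tilde p=\alpha y\Delta\vartheta>0$.

Take $b\in C_c^\infty(\{\tilde p>0\})$ equal to $1$ near a point of this arc. The state $\tilde y-tb$ belongs to a control which differs from $u(\tilde p)$ by $O(t)$ in the maximum norm, and only where $u(\tilde p)<0$. For small $t>0$ this control is admissible, and the third term of (10) vanishes.

Near the chosen point, $R(\tilde y-tb,\tilde y)=(t-\tilde y)^+$ a.e. This is at least $t/2$ on a strip of width $c\sqrt t$. By (10), the cost changes by at most $Ct^2-ct^{3/2}$, which is negative for small $t$. So $\tilde p\notin\mathcal P(Z(\tilde p))$. □

**Lemma 4.2.** *The targets for which (1)-(2) has more than one solution are dense in $L^2(\Omega)$.*

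*Proof.* Suppose the solution is unique for all $z$ in an open ball $U$. By Lemma 2.1, $\mathcal P(z)=\{p(z)\}$ there, and $p:U\to Y$ is continuous and bounded. Consider

$$T(z)=\Delta p(z)=z-F(p(z)).$$

This map is continuous, and it is injective because $z=Z(p(z))$. Since $Y$ embeds compactly in $C(\bar\Omega)$, Lemma 2.1(a) shows that $F(p(U))$ is relatively compact in $L^2(\Omega)$.

By Schauder's theorem on invariance of domain [7], an injective compact perturbation of the identity maps open sets to open sets. So $p(U)$ is open in $Y$. Every element $p$ of this set lies in $\mathcal P(Z(p))$, which contradicts Lemma 4.1. □

The scheme (7) sees only the $L^2$ projection of $z$ onto $V_0^h$. Together with Lemma 4.2, this rules out every rate.

**Theorem 4.3.** *Let some angle of $\Omega$ be at most $\pi/3$. Then the targets with several solutions are dense in $L^2(\Omega)$. Moreover, let $\rho_k\to0$ be any positive sequence. There is a residual set of targets, depending on this sequence and on the meshes, for which the following hold.*

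*(a) The optimal pair $(y,u)$ is unique.*

*(b) There is no $\kappa>0$ for which (3) holds in an $L^2$ neighborhood of $u$ in $K$.*

*(c) For every choice of solutions of (7),*

$$\limsup_{k\to\infty}\frac{\|y-y_{h_k}\|_0}{\rho_k}=\limsup_{k\to\infty}\frac{\|u-u_{h_k}\|_0}{\rho_k}=\infty.$$

*Proof.* The first assertion is Lemma 4.2. For the others we may assume that $\rho_k\ge h_k$.

The function $z\mapsto\frac12\|z\|_0^2-\min_KJ_z$ is finite and is a supremum of continuous affine functions. So it is convex and continuous, and each optimal state is a subgradient of it. By Mazur's theorem [12], it is Gâteaux differentiable on a residual set. There the optimal state, and hence the optimal control, is unique. In the same way, for each $h$ the discrete optimal state is unique for a dense set of targets.

For $n\in\mathbb N$, let $\mathcal A_n$ be the set of targets such that, for every $k$, some optimal state $y$ and some discrete optimal state $y_{h_k}$ satisfy $\|y-y_{h_k}\|_0\le n\rho_k$. By Lemma 2.1(c) and finite-dimensional compactness, $\mathcal A_n$ is closed. We show that it has empty interior.

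Suppose that it contains an open ball $U$. By Lemma 4.2, some $z\in U$ has two optimal states $y_1\ne y_2$. Put $v=y_1-y_2$. Fix $h=h_k$, and let $\zeta$ be the component of $v$ that is $L^2$-orthogonal to $V_0^h$. Choose $t>0$ with $z\pm t\zeta\in U$.

Take targets $z_i\to z$ with a unique discrete optimal state. The targets $z_i\pm t\zeta$ have the same discrete solutions as $z_i$. For large $i$ they lie in $U$, so they have optimal states at distance at most $2n\rho_k$ from each other. In the limit we obtain optimal states $y_\pm$ for $z\pm t\zeta$ with

$$\|y_+-y_-\|_0\le2n\rho_k.$$

By Lemma 2.1(c), the optimal controls for targets in $U$ form a relatively compact subset of $L^2(\Omega)$. So their states form a relatively compact subset of $Y$. It follows that $\|y_+-y_-\|_2\to0$ as $k\to\infty$.

The monotonicity of subgradients gives $(\zeta,y_+-y_1)\ge0$ and $(\zeta,y_2-y_-)\ge0$. Since $\zeta$ is orthogonal to $V_0^h$,

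$$\|\zeta\|_0^2=(\zeta,y_1-y_2)\le(\zeta,y_+-y_-)\le Ch^2\|\zeta\|_0\|y_+-y_-\|_2.$$

Thus $\|\zeta\|_0=o(h^2)$.

On each element $\tau$ we have $D^2\zeta=D^2v$. Multiply this identity by the square of the cubic bubble function of $\tau$, and integrate by parts twice. This gives

$$\|\Pi_hD^2v\|_{L^2(\tau)}\le Ch^{-2}\|\zeta\|_{L^2(\tau)}+C\|D^2v-\Pi_hD^2v\|_{L^2(\tau)}.$$

Summing the squares over $\tau$ and letting $k\to\infty$, we find $D^2v=0$. Hence $v=0$, a contradiction.

So the targets which have a unique solution and lie in no $\mathcal A_n$ form a residual set. For these targets, (a) and the assertion on the states in (c) hold. The assertion on the controls follows from $\|y-y_h\|_0\le C\|u-u_h\|_0+Ch^2$.

Finally, by Lemma 2.2, $u_{h_k}$ is a minimizing sequence for $J_z$. By uniqueness it converges weakly to $u$. Since the costs converge, so do the norms, and the convergence is strong. If (3) held near $u$, Lemma 2.2 would give $\|u-u_{h_k}\|_0\le Ch_k\le C\rho_k$, contrary to (c). This proves (b). □

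**Remark 2.** Lemma 2.2 holds for every target, including those of Theorem 4.3. So on a polygon with an angle of at most $\pi/3$, the goal-oriented estimate of [18] cannot be upgraded to a norm estimate with a fixed rate, even after discarding a meager set of targets.

**Remark 3.** Genericity is understood here in the sense of Baire category in $L^2(\Omega)$, and the value $\pi/3$ reflects this norm. The results do not decide whether a particular target belongs to $\mathcal O$. They make no assertion about measure-theoretic genericity, smoother classes of targets, variable bounds $q$, or three-dimensional domains.
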